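\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\ve{\varepsilon}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\hE{\widehat{\mathbb E}}
\def\hP{\widehat{\mathbb P}}
\def\ind{{\mathbb I}}
\def\cL{{\mathcal L}}
\def\cF{{\mathcal F}}
\def\cE{{\mathcal E}}
\def\cA{{\mathcal A}}
\def\T{{\sf T}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title{Limits of counting on locally random $k$-SAT formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Montanari and Shah approximated the log-partition function $\log Z$ of random $k$-SAT up to clause density $(2+o_k(1))k^{-1}\log k$, and suggested extending their result to non-random formulae. At fixed temperature their argument needs only that the formula be \emph{locally random}, that is, have the same local limit as a random one. We study how far this hypothesis can reach.

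Fix an inverse temperature $\beta\in(0,\infty]$, write the density as $c\,2^kk^{-3/2}/(1-e^{-\beta})$ with $c$ fixed, and let $k$ be large. For $c>\sqrt{8\log 2}$ we construct locally random formulae whose partition function is exponentially larger than that of a random formula. We also show that $\log Z$ has no polynomial time approximation scheme on locally random formulae at these densities, unless ${\rm NP}={\rm RP}$. For finite $\beta$ the constant is sharp to leading order in $k$: if $c\le\sqrt{8\log 2}$, the local limit determines $\log(2^N/Z)$, where $N$ is the number of variables, up to a factor $1+o_k(1)$. For larger $c$ we find the asymptotic range of this quantity, and prove that its two ends are hard to tell apart. Finally, for finite $\beta$, large $k$ and density at most $2^k/(400k^2)$, the local limit determines $\lim N^{-1}\log Z$ exactly.
\end{abstract}

\section{Introduction}

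\noindent{\bf Setup and Problem Statement.}
Let $F$ be a CNF formula with $N$ variables and $M$ clauses, each on $k$ distinct variables. We write assignments as $\sigma\in\{\pm1\}^N$, with $+1$ for true. Let $E_a(\sigma)$ indicate that clause $a$ is violated, and let $E=\sum_aE_a$. For $\beta\in(0,\infty]$ and $\theta=1-e^{-\beta}$, the partition function is
\[
Z(\beta,F)=\sum_\sigma e^{-\beta E(\sigma)}=\sum_\sigma\prod_a\bigl(1-\theta E_a(\sigma)\bigr).
\]
At $\beta=\infty$ it counts satisfying assignments. For finite $\beta$, the Boltzmann distribution is $\mu(\sigma)=e^{-\beta E(\sigma)}/Z$, and $\la\,\cdot\,\ra$ denotes averages under $\mu$.

Seen from a typical variable, a uniformly random formula with $M=\alpha N$ converges to a Poisson tree. Montanari and Shah \cite{MS} located the Gibbs uniqueness threshold of this tree at $\alpha=(2+o_k(1))k^{-1}\log k$. Up to a density with the same asymptotics, they computed $\log Z$ by belief propagation. For fixed $\beta$ and additive error $o(N)$, the randomness of $F$ enters their proof only through the convergence to the tree. Their closing section proposes an extension to a class of non-random formulae, and the class that their proof singles out consists of all formulae with this local limit. We ask up to what density $\log Z$ is determined by the tree, or can be approximated at all, on this class.

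\vspace{.1in}
\noindent{\bf Related Previous Work.}
For uniformly random formulae much more is now known. Chatterjee et al.\ \cite{CCG} treated $\beta=\infty$ throughout the uniqueness regime. For large $k$, counting algorithms reached exponential densities in \cite{GGGY} and density $2^k/{\rm poly}(k)$ in \cite{CLWYY}. Sampling is possible up to the reconstruction threshold $(1+o_k(1))2^k\log k/k$ \cite{WYYZ,GSZ}. He, Li and Yang \cite{HLY} count solutions, and confirm the tree prediction, up to the condensation threshold $2^k\log2-O(1)$. These large $k$ results concern the uniform ensemble and use more than its local limit.

For worst-case formulae, counting is hard from variable degree of order $2^{k/2}$ \cite{BGGGS}, and this exponent is optimal \cite{LWYZZ}. The hard instances have clauses that overlap in many variables, so they are far from tree-like. When two clauses share at most one variable, Qiu and Wang \cite{QW} proved hardness for monotone formulae with degree of order $2^k$. Neither family resembles a random formula locally.

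The closest precedent for our question is the hard-core model on regular graphs. There, as soon as uniqueness fails, a locally invisible bipartition changes the free energy and makes counting hard \cite{SS}. Hiding an assignment by balancing the signs of literals is also an old idea \cite{AJM}. Our upper bound on $Z$ follows the relative entropy approach to large deviations, for which see \cite{Eldan,KS,KP}.

\vspace{.1in}
\noindent{\bf Overview of Results.}
We find a transition at density of order $2^k/k^{3/2}$. This is exponentially above the uniqueness threshold, and a factor of order $\sqrt k\log k$ below the reconstruction threshold. Theorem~\ref{thm:range} gives, for finite $\beta$ and to leading order in $k$, the range of $\log(2^N/Z)$ over locally random formulae on this scale. The range opens up at the constant $\sqrt{8\log2}$. Theorem~\ref{thm:hard} shows that beyond this point no efficient algorithm distinguishes its two ends, unless ${\rm NP}={\rm RP}$. So the guarantee of \cite{MS} cannot be carried past this density by any algorithm whose analysis uses only the local limit. Theorem~\ref{thm:exact} shows that, at finite $\beta$ and large $k$, the tree does determine the free energy exactly at densities within a factor $O_\beta(\sqrt k)$ of this barrier.

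The exponent $3/2$ arises as follows. By fixing about $Nk^{-3/2}$ variables one can satisfy a fraction of about $k^{-1/2}$ of the clauses. The remaining positions of these clauses can hold \emph{all} the negative occurrences of a set $B$ of about $Nk^{-1/2}$ variables. Every other clause then contains about $\sqrt k$ positive literals from $B$ and no negative ones. A bias of order $k^{-1/2}$ on $B$ lowers its probability of being violated by a constant factor. The entropy cost of this bias is again about $Nk^{-3/2}$, while the gain is about $N\theta\alpha2^{-k}$. Most of our work goes into proving that no other mechanism does better.

\vspace{.1in}
\noindent{\bf Organization.}
The theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:lemmas} contains the construction and the main estimates, from which Section~\ref{sec:proofs} deduces Theorems~\ref{thm:range} and~\ref{thm:hard}. Section~\ref{sec:disc} says what remains open. Theorem~\ref{thm:exact} is proved in the appendix.

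\section{Preliminaries and Main Results}\label{sec:main}

As in \cite{MS}, $\T_*(r)$ denotes the first $r$ generations of the following tree formula. The root is a variable. Each variable has a Poisson$(k\alpha)$ number of child clauses, each clause has $k-1$ child variables, and all signs are independent and uniform.

\begin{df}
A sequence of $k$-CNF formulae with $N\to\infty$ is \emph{locally random} with density $\alpha$ if $M/N\to\alpha$ and, for every $r$, the signed ball of radius $r$ around a uniformly chosen variable converges in law to $\T_*(r)$.
\end{df}

Given $c>0$ and $\beta\in(0,\infty]$, define the density and the normalized cost
\begin{equation}\label{eq:scale}
\alpha=\Bigl\lceil\frac c\theta\,\frac{2^k}{k^{3/2}}\Bigr\rceil,\qquad
\cL(\beta,F)=\frac{k^{3/2}}N\log\frac{2^N}{Z(\beta,F)}.
\end{equation}
If the clauses were violated independently, $\cL$ would be $c+o_k(1)$. Put $c_*=\sqrt{8\log2}$ and
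\[
\psi(c)=\min_{z\ge0}\,\{c_*z+ce^{-z}\}=
\begin{cases}c,&c\le c_*,\\ c_*\bigl(1+\log(c/c_*)\bigr),&c>c_*.\end{cases}
\]
Thus $\psi(c)<c$ exactly when $c>c_*$. We write whp for ``with probability tending to $1$ as $N\to\infty$''.

\begin{thm}\label{thm:range}
Fix $c,\ve>0$ and $\beta\in(0,\infty]$. For $k\ge k_0(c,\beta,\ve)$ the following hold at the density \eqref{eq:scale}.
\begin{enumerate}
\item[(a)] Every locally random sequence has $\liminf\cL\ge\psi(c)-\ve$.
\item[(b)] If $\beta<\infty$, every locally random sequence has $\limsup\cL\le c+\ve$.
\item[(c)] If $c>c_*$, some locally random sequence has $\limsup\cL\le\psi(c)+\ve$, whereas a uniformly random formula has $\cL\ge c-\ve$ whp.
\end{enumerate}
\end{thm}

Part (b) needs finite $\beta$, since adding $2^k$ clauses can make any formula unsatisfiable.

We say that a randomized algorithm solves a promise problem \emph{on locally random formulae} if, along every locally random sequence of the given density, it is correct with probability at least $2/3$ on all but finitely many of the formulae that satisfy the promise.

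\begin{thm}\label{thm:hard}
Fix $c>c_*$, $\beta\in(0,\infty]$ and $0<\ve<(c-\psi(c))/2$, and let $k\ge k_0(c,\beta,\ve)$. Unless ${\rm NP}={\rm RP}$, no randomized polynomial time algorithm distinguishes
\[
\cL(\beta,F)\le\psi(c)+\ve\qquad\text{from}\qquad \cL(\beta,F)\ge c-\ve
\]
on locally random formulae of density \eqref{eq:scale}.
\end{thm}

Since $\log Z=N(\log2-k^{-3/2}\cL)$, this rules out approximating $\log Z$ with relative error a small multiple of $k^{-3/2}$. For finite $\beta$, the gap is asymptotically the largest possible, by Theorem~\ref{thm:range}.

\begin{thm}\label{thm:exact}
Let $k$ exceed an absolute constant, let $0<\alpha\le2^k/(400k^2)$, and let $\beta<\infty$. Then $N^{-1}\log Z(\beta,F)$ converges along every locally random sequence of density $\alpha$, to a limit that depends only on $k$, $\alpha$ and $\beta$.
\end{thm}

For fixed finite $\beta$, let $\alpha_{\rm t}(k,\beta)$ be the infimum of the densities at which the conclusion of Theorem~\ref{thm:exact} fails. Theorems~\ref{thm:range} and~\ref{thm:exact} give, for large $k$,
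\begin{equation}\label{eq:bracket}
\frac{2^k}{400k^2}\le\alpha_{\rm t}(k,\beta)\le\frac{\sqrt{8\log2}+o_k(1)}{1-e^{-\beta}}\cdot\frac{2^k}{k^{3/2}}.
\end{equation}

\vspace{.1in}
\noindent{\bf Tools.}
The relative entropy of a spin of mean $m$ with respect to a uniform spin is
\[
I(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m).
\]
This function is even and convex, with $m^2/2\le I(m)\le m^2/2+O(m^4)$ and $I(1)=\log2$.

Let $A_a$ be finitely many events determined by independent random variables. Write $a\sim b$ if $a\neq b$ and the two events share a variable. We use two known inequalities.

\emph{Suen's inequality} \cite{Janson}. Let $\Sigma=\sum_a\prob(A_a)$, $\Delta=\sum_{\{a,b\}:a\sim b}\prob(A_a\cap A_b)$ and $\kappa=\max_a\sum_{b\sim a}\prob(A_b)$. The probability that no $A_a$ occurs is at most $\exp(-\Sigma+\Delta e^{2\kappa})$.

\emph{The local lemma} \cite{HSS}. Suppose each $A_a$ has at most $\Gamma$ neighbors and probability at most $p(1-p)^\Gamma$, where $0<p<1$. If an event $A$ shares variables with at most $\Gamma$ of them, then $\prob(A\mid\text{no $A_a$ occurs})\le\prob(A)(1-p)^{-\Gamma}$.

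\section{Construction and Key Lemmas}\label{sec:lemmas}

\subsection{Construction}

The input is a hypergraph $H$ without isolated vertices, given as a list of edges. Each edge is a multiset of at most $q$ vertices, possibly empty. For a vertex set $S$, let $\deg S$ be the average over edges $e$ of $|e\cap S|$, counted with multiplicity. We call $H$ \emph{exact} if some $S$ has $|e\cap S|=1$ for every $e$. We call it \emph{$(K,\delta)$-uncoverable} if every $S$ with $\deg S\le K$ misses at least a fraction $\delta$ of the edges.

Fix $c>c_*$, $\beta\in(0,\infty]$ and $q$. For large $k$ put
\[
z=\log\frac c{c_*},\quad \tau=\frac z{\sqrt{2\log2}},\quad j=\lfloor\tau\sqrt k\rfloor,\quad k'=k-2q,\quad
\rho=\frac j{k'+j},\quad \ell=\lfloor\tfrac14\log_2k\rfloor .
\]
Then $\rho k'=(1-\rho)j$ and $\rho\sqrt k=\tau+o_k(1)$. Split the variables into classes $B$, $R$, $O$, and one class $C_v$ for each vertex $v$. Their sizes are
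\[
|C_v|=\frac{2\rho\deg\{v\}}kN,\qquad |B|=\frac{2\rho k'}kN,\qquad |R|=\frac{(1-\rho)\ell}kN,
\]
and $O$ holds the remaining variables. Let $N_0$ be $k(k'+j)$ times the number of edges, and let $N\ge N_0^{10}$ be a multiple of $N_0$. The class sizes are then integers, each at least $N^{0.9}$, so there are at most $N^{0.1}$ classes.

Draw $\alpha N$ clauses independently, as follows.
\begin{itemize}
\item With probability $1-\rho$ the clause is \emph{ordinary}. It has $j$ positive literals from $B$, $\ell$ literals from $R$, and $k-j-\ell$ literals from $O$.
\item With probability $\rho$ it is \emph{absorbing}. Choose a uniform edge $e$. The clause has one positive and one negative literal from $C_v$ for each $v\in e$, $k'$ negative literals from $B$, and $2q-2|e|$ literals from $O$.
\end{itemize}
The variables of a clause are drawn from their classes uniformly without replacement. Signs in $R$ and $O$ are independent and uniform. As a last step, toss a fair coin for each variable, and on heads negate all its occurrences. Call the result $F_H$. The last step does not change $Z$, and we ignore it when estimating $Z$. All limits $N\to\infty$ in this subsection are uniform in $H$.

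\begin{lemma}\label{lem:local}
For each $r$, the empirical law of the balls of radius $r$ in $F_H$ converges in probability to the law of $\T_*(r)$.
\end{lemma}
\begin{proof}
Before the last step, the class sizes ensure that each of the $2N$ literals lies in a given clause with probability exactly $k/(2N)$. Two given variables lie together in a given clause with probability $O_k(N^{-1.9})$. Explore the formula breadth first from a variable. In any bounded number of steps, whp no cycle is closed. Each variable reached has asymptotically independent Poisson$(k\alpha/2)$ numbers of new positive and new negative occurrences, whatever its class and the history. The last step makes the sign of each variable in its parent clause uniform and independent, and preserves the law of its other signs. Hence the ball converges in law to $\T_*(r)$. Explorations from two distinct roots are asymptotically independent for the same reason. Chebyshev's inequality finishes the proof.
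\end{proof}

\begin{lemma}\label{lem:yes}
If $H$ is exact, then $\cL(\beta,F_H)\le\psi(c)+o_k(1)$ whp.
\end{lemma}
\begin{proof}
Let $S$ meet every edge once, so that $\deg S=1$. Put $m=\sqrt{2\log2/k}$. Let $\Omega$ be the set of assignments to the variables outside $R$ in which every $C_v$ with $v\in S$ is entirely true, and exactly $\lfloor(1+m)|B|/2\rfloor$ variables of $B$ are true. Since $k'I(m)=\log2+o_k(1)$ and $4\tau\log2=c_*z$,
\[
\log\frac{2^{N-|R|}}{|\Omega|}=\frac{2\rho N}k\bigl(\log2+k'I(m)\bigr)+o(N)=\bigl(c_*z+o_k(1)\bigr)\frac N{k^{3/2}}.
\]

Fix $x\in\Omega$. It satisfies all absorbing clauses. It leaves an ordinary clause unsatisfied with probability $2^{\ell-k}(1-m)^j+o_N(1)$, and $(1-m)^j=e^{-z}+o_k(1)$. What remains is a uniformly random $\ell$-SAT formula on $R$, which whp has
\[
M'=(1+o_k(1))\,\alpha N2^{\ell-k}e^{-z}
\]
clauses. We have $\ell^2M'/|R|=O(\ell2^\ell k^{-1/2})=o_k(1)$, so this formula is subcritical. Whp each component of its factor graph has at most one cycle \cite{KL}. By Chebyshev's inequality, whp all but $o_k(1)M'$ of its clauses share no variable with another.

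Orient this factor graph so that every node has out-degree at most one. In each clause keep only the variables that point to it, but keep isolated clauses whole. This can only decrease the partition function. The shortened clauses are disjoint and have length at least $\ell-1$. So the sum over the variables of $R$ is at least
\[
2^{|R|}(1-\theta2^{-\ell})^{M'}(1-2^{1-\ell})^{o_k(1)M'}
=2^{|R|}\exp\Bigl\{-\bigl(ce^{-z}+o_k(1)\bigr)\frac N{k^{3/2}}\Bigr\}.
\]
The probability that this bound fails tends to zero uniformly in $x$. By Markov's inequality, whp it holds for at least half of the $x\in\Omega$. Thus $\cL\le c_*z+ce^{-z}+o_k(1)=\psi(c)+o_k(1)$.
\end{proof}

\begin{lemma}\label{lem:no}
Let $K=8c/\tau$ and fix $\delta>0$. If $H$ is $(K,\delta)$-uncoverable, then $\cL(\beta,F_H)\ge c-o_k(1)$ whp.
\end{lemma}
\begin{proof}
Suppose an assignment has mean spin $m_B$ on $B$ and $m_v$ on $C_v$. It violates a random clause with probability $2^{-k}G+o_N(1)$, where
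\[
G=(1-\rho)(1-m_B)^j+\rho(1+m_B)^{k'}\,\E_e\prod_{v\in e}(1-m_v^2).
\]
There are $e^{o(N)}$ vectors of means. Each is shared by at most $2^N\exp\{-\sum_v|C_v|I(m_v)\}$ assignments. Computing $\E Z$ and applying Markov's inequality, we get whp
\[
\cL\ge\min_{m_B,(m_v)}\Bigl\{2\rho\sqrt k\sum_v\deg\{v\}\,I(m_v)+cG\Bigr\}-o_N(1).
\]
Let $S=\{v:|m_v|\ge1/2\}$, and let $k$ be large. There are three cases. If $\deg S>K$, the first term is at least $\tau K/8=c$. If $m_B\le k^{-2/3}$, then $G\ge(1-\rho)(1-k^{-2/3})^j=1-o_k(1)$. Otherwise $S$ misses a fraction $\delta$ of the edges, and
$G\ge\rho\,\delta\,(3/4)^q(1+k^{-2/3})^{k'}\ge1$.
\end{proof}

\subsection{Key Lemmas}

We now bound $\cL$ for arbitrary formulae. In this subsection $c$ and $\beta<\infty$ are fixed. Asymptotic notation refers to $k\to\infty$ and is uniform in $N$ and $F$. Put
\[
D=(1+k^{-6})k\alpha/2=\Theta(2^kk^{-1/2}).
\]
Call a formula \emph{balanced} if any two clauses share at most one variable, each literal occurs in at most $D$ clauses, and $kM\ge(1-k^{-5})2ND$.

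The entropy of $\mu$ controls the bias of a spin given a typical history. A clause, however, is violated only along histories of probability about $2^{-k}$. To pass from typical histories to these, we attach to each clause a law that steers towards violating it. We then show that these laws average out over the clauses containing a given literal.

Let $F$ be balanced, and fix an order of its variables. Let $\cF_t$ be generated by $\sigma_1,\dots,\sigma_t$, and let $m_i=\la\sigma_i\mid\cF_{i-1}\ra\in(-1,1)$. If $i$ occurs in $a$ with sign $s_{ai}$, put $y_{ai}=s_{ai}m_i$. Given $\cF_{i-1}$, that literal is false with probability $(1-y_{ai})/2$. Define
\[
\Pi_a(t)=\prod_{i\in a,\ i\le t}\frac2{1-y_{ai}},\qquad \Lambda=2^kk^{-10}.
\]
Note that $\Pi_a(t)$ is $\cF_{t-1}$-measurable and nondecreasing in $t$.

The law $\mu_a$ generates the spins in order. If $i\in a$ and $\Pi_a(i)\le\Lambda$, it sets $\sigma_i=-s_{ai}$. Otherwise it draws $\sigma_i$ from $\mu(\,\cdot\mid\cF_{i-1})$. Let $L_a(t)$ be the density of $\mu_a$ with respect to $\mu$ on $\cF_t$. This is a $\mu$-martingale with $L_a(0)=1$ and $0\le L_a\le\Lambda$, and it changes only at times $i\in a$. On the event $\Pi_a(t)\le\Lambda$,
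\begin{equation}\label{eq:density}
L_a(t)=\Pi_a(t)\,\ind\{\text{all literals of $a$ with index at most $t$ are false}\}.
\end{equation}
We write $\hP$ and $\hE$ for the experiment that picks a uniform clause $a$ and then draws $\sigma$ from $\mu_a$.

\begin{lemma}\label{lem:avg}
Let $t_0\le t<i$, and let $\xi_a\in[0,1]$ be $\cF_{t_0}$-measurable. Then
\begin{equation}\label{eq:orth}
\Bigl\la\Bigl(\sum_{a\ni i}\xi_a\bigl(L_a(t)-L_a(t_0)\bigr)\Bigr)^2\Bigr\ra\le2D\Lambda .
\end{equation}
Moreover, if $f_i(1),f_i(-1)\in[-1,1]$ are $\cF_{i-1}$-measurable for every $i$, then
\begin{equation}\label{eq:avg}
\hE\sum_{i\in a}f_i(s_{ai})=\frac k{2N}\sum_i\la f_i(1)+f_i(-1)\ra+O(k^{-3}).
\end{equation}
Both statements remain true with $2k^{-5}$ in place of $k^{-5}$ in the definition of balance.
\end{lemma}
\begin{proof}
Two clauses containing $i$ share no other variable. Before time $i$ their martingales therefore never move together, and the summands in \eqref{eq:orth} are orthogonal. There are at most $2D$ summands. Each has second moment at most $\la L_a(t)^2\ra\le\Lambda$.

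The left side of \eqref{eq:avg} equals
\[
\frac1M\sum_{i}\sum_{s=\pm1}\Bigl\la f_i(s)\sum_{a\ni i:\,s_{ai}=s}L_a(i-1)\Bigr\ra .
\]
By \eqref{eq:orth} with $t_0=0$, replacing every $L_a$ by $1$ changes this by at most $2N\sqrt{2D\Lambda}/M=O(k^{-3})$. The inner sums are then the literal degrees. Their total deviation from their mean $kM/(2N)$ is at most $2(2ND-kM)=O(k^{-4}M)$.
\end{proof}

\begin{lemma}\label{lem:key}
Every balanced formula has $\cL\ge\psi(c)-o(1)$.
\end{lemma}
\begin{proof}
Let $\ell=\log^2k$. If a set $R$ contains each variable independently with probability $\ell/k$, then $\ell_a=|a\cap R|$ lies outside $[\ell/2,2\ell]$ with probability at most $2e^{-\ell/8}$. Fix an $R$ for which at most this fraction of the clauses is exceptional, and delete the exceptional clauses. This can only decrease $\cL$, and Lemma~\ref{lem:avg} still applies. Order the variables so that $R=\{n+1,\dots,N\}$.

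We may assume $\cL\le c$. With $e_i=k^{3/2}I(m_i)/N$, the chain rule for relative entropy gives
\begin{equation}\label{eq:chain}
\cL=\sum_i\la e_i\ra+\frac{k^{3/2}}N\,\beta\la E\ra .
\end{equation}

Fix $\eta\in(0,1/2)$, on which implied constants may depend, and put $J=I(1-\eta)$. Call $i$ \emph{frozen} if $|m_i|>1-\eta$. Say that $i\in a$ \emph{blocks} $a$ if $y_{ai}>1-\eta$. With all three sums running over the unfrozen $i\in a$ with $i\le n$, set
\[
X_a=-\sum y_{ai},\qquad Q_a=\sum y_{ai}^2,\qquad Q_a^-=\sum y_{ai}^2\,\ind\{y_{ai}<0\}.
\]
Let $\cE_0$ be the $\mu$-average of the sum of $e_i$ over all unfrozen $i\le n$. By \eqref{eq:chain}, the mean number of frozen variables is $O(Nk^{-3/2})$. Hence \eqref{eq:avg} and $m^2/2\le I(m)$ give
\begin{equation}\label{eq:moments}
\begin{gathered}
\hE X_a=O(k^{-3}),\qquad \hE Q_a^-\le k^{-1/2}\cE_0+O(k^{-3}),\\
\hE Q_a=O(k^{-1/2}),\qquad \hP(a\text{ is blocked})=O(k^{-1/2}).
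\end{gathered}
\end{equation}
Put $w_a=\prod_{i\in a,\,i\le n}(1-y_{ai})$. For $|y|\le1-\eta$ we have $\log(1-y)\ge-y-y^2/\eta$. A frozen variable that does not block $a$ contributes a factor at least $1$. So for an unblocked clause,
\begin{equation}\label{eq:w}
w_a\ge\exp(X_a-Q_a/\eta),\qquad \Pi_a(N)\le2^k\eta^{-2\ell}/w_a .
\end{equation}

Call $a$ \emph{heavy} if $X_a>T=\log^3k$. This event is $\cF_n$-measurable, and we put $h=\hP(a\text{ is heavy})$. Heavy clauses play the part of the absorbing clauses of the construction.

\medskip\noindent\emph{Step 1: heavy clauses are rarely unblocked.}
By \eqref{eq:density} and \eqref{eq:chain},
\[
\hP\bigl(\Pi_a(N)\le\Lambda\bigr)\le\Lambda\la E\ra/M=O(k^{-10}).
\]
If $a$ is heavy and unblocked and $Q_a\le\eta T/2$, then \eqref{eq:w} gives $\Pi_a(N)\le2^k\eta^{-2\ell}e^{-T/2}\le\Lambda$. By Markov's inequality, $\hP(Q_a>\eta T/2)=o(k^{-1/2})$. Therefore
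\begin{equation}\label{eq:unblocked}
\hP(a\text{ is heavy and unblocked})=o(k^{-1/2}),\qquad h=O(k^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 2: the entropy cost of heavy clauses.}
Call a variable $i>n$ \emph{loaded} if
\[
\sum_{a\ni i}L_a(n)\,\ind\{a\text{ is heavy}\}>k^{-1/4}D\qquad\text{or}\qquad\sum_{a\ni i}L_a(n)>4D .
\]
This too is an $\cF_n$-measurable event. Apply Markov's inequality to the first condition and \eqref{eq:orth} to the second. The mean number of loaded variables is then at most
\[
\frac{2\ell Mh}{k^{-1/4}D}+\frac{N\Lambda}{2D}=O(\ell k^{-5/4}N).
\]
So \eqref{eq:avg} gives
\begin{equation}\label{eq:loaded}
\hP(a\text{ contains a loaded variable})=O(\ell k^{-1/4}).
\end{equation}

Let $\cE_1$ be the $\mu$-average of the sum of $e_i$ over the frozen $i$ that either satisfy $i\le n$ or are loaded. By \eqref{eq:avg}, the $\hP$-probability that such a variable blocks $a$ is at most $k^{-1/2}\cE_1/(2J)+O(k^{-3})$. The $\hP$-probability that $a$ is heavy and is blocked by an unloaded $i>n$ is at most
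\begin{multline*}
\frac1M\sum_{i>n}\Bigl\la\ind\{i\text{ is frozen and unloaded}\}\sum_{a\ni i}L_a(i-1)\,\ind\{a\text{ is heavy}\}\Bigr\ra\\
\le\frac{k^{-1/4}D}M\sum_i\mu(i\text{ is frozen})+\frac NM\sqrt{2D\Lambda}=O(k^{-3/4}).
\end{multline*}
Here we used \eqref{eq:orth} to replace $L_a(i-1)$ by $L_a(n)$. Together with \eqref{eq:unblocked}, this yields
\[
h\le k^{-1/2}\bigl(\cE_1/(2J)+o(1)\bigr).
\]
Since $X_a\le\sqrt{kQ_a^-}$, the Cauchy--Schwarz inequality gives
\[
\hE[X_a;\,a\text{ is heavy}]\le\sqrt{kh\,\hE Q_a^-}\le\sqrt{\frac{\cE_0\cE_1}{2J}}+o(1)\le z+o(1),
\qquad z:=\frac{\cE_0+\cE_1}{\sqrt{8J}} .
\]
Put $X_a'=X_a\ind\{X_a\le T\}$. By the first estimate in \eqref{eq:moments},
\begin{equation}\label{eq:Xprime}
\hE X'_a\ge-z-o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the cost of the remaining clauses.}
Condition on $\cF_n$, and let $R'$ be the set of unloaded variables in $R$. Let $\cA$ consist of the clauses that have $\Pi_a(n)\le\Lambda$, have all their literals outside $R$ false, and contain no loaded variable. The number $E_\cA$ of violated clauses in $\cA$ is a function of $\sigma_{R'}$.

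Put $W=T+1$. Take uniform spins on $R'$, and give each $a\in\cA$ an independent coin with success probability $\theta\min(1,W/w_a)$. Let $A_a$ be the event that $a$ is violated and its coin succeeds. By \eqref{eq:density}, $L_a(n)=2^{k-\ell_a}/w_a$ for $a\in\cA$. Hence
\[
\prob(A_a)=\theta2^{-k}L_a(n)\min(W,w_a).
\]
The variables of $R'$ are unloaded, so in Suen's inequality $\kappa\le2\ell\cdot4D\cdot2^{-k}W=o(1)$. Two clauses share at most one variable, so $\prob(A_a\cap A_b)\le2\prob(A_a)\prob(A_b)$ and $\Delta\le\kappa\Sigma$. Therefore
\[
2^{-|R'|}\sum_{\sigma_{R'}}e^{-\beta E_\cA}\le\prob(\text{no $A_a$ occurs})\le e^{-(1-o(1))\Sigma}.
\]

Consider the law of $\sigma_{R'}$ under $\mu(\,\cdot\mid\cF_n)$. By the chain rule and the convexity of $I$, its relative entropy with respect to the uniform law is at most $\sum_{i\in R'}\la I(m_i)\mid\cF_n\ra$. The Gibbs variational inequality thus gives
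\[
\sum_{i\in R'}\la I(m_i)\mid\cF_n\ra+\beta\la E\mid\cF_n\ra\ge(1-o(1))\Sigma .
\]
No variable of $R'$ is counted in $\cE_0$ or $\cE_1$. Average over $\cF_n$, and use \eqref{eq:chain} and $k^{3/2}\theta2^{-k}M/N=c+o(1)$. We obtain
\[
\cL-\cE_0-\cE_1\ge(c-o(1))\,\hE\bigl[\min(W,w_a);\ \Pi_a(n)\le\Lambda,\ a\text{ has no loaded variable}\bigr].
\]

If $\Pi_a(n)>\Lambda$ then $w_a<2^{-\ell/2}k^{10}=o(1)$, so the first restriction changes the expectation by $o(1)$. Consider the event that $a$ is blocked, or contains a loaded variable, or has $Q_a>k^{-1/4}$. By \eqref{eq:moments} and \eqref{eq:loaded}, its probability is $O(\ell k^{-1/4})=o(1/W)$. Outside it, \eqref{eq:w} gives $w_a\ge(1-o(1))e^{X'_a}$. So the expectation is at least $(1-o(1))\,\hE\min(W,e^{X_a'})-o(1)$.

For $x\le T$ and $z\geq 0$ we have $\min(W,e^x)\ge e^{-z}(1+z+x)$. Indeed the right side is a tangent line of $e^x$, and it is at most $1+T$. By \eqref{eq:Xprime}, $\hE\min(W,e^{X_a'})\ge e^{-z}-o(1)$. Altogether,
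\[
\cL\ge\sqrt{8J}\,z+ce^{-z}-o(1)\ge\sqrt{J/\log2}\;\psi(c)-o(1).
\]
The lemma follows because $J\to\log2$ as $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:upper}
Every balanced formula has $\cL\le c+o(1)$.
\end{lemma}
\begin{proof}
Let $\ell=\frac14\log k$. Let $R$ contain each variable independently with probability $\ell/k$, put $\ell_a=|a\cap R|$, and let $\sigma$ be an independent uniform assignment. By Jensen's inequality,
\[
\log(Z/2^N)\ge\E\log\E\bigl[e^{-\beta E(\sigma)}\bigm|R,\sigma_{R^c}\bigr].
\]
Call a clause \emph{alive} if all its literals outside $R$ are false. Call it \emph{lonely} if, in addition, it shares no variable of $R$ with another alive clause. In the inner expectation, each lonely clause contributes an independent factor $1-\theta2^{-\ell_a}$. By Jensen's inequality again, the other alive clauses together contribute at least $\exp(-\beta\sum2^{-\ell_a})$.

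For $t\in[0,1]$, the power series gives $-\log(1-\theta t)\le\theta t+\beta t^2$. Also, $2^{-\ell_a}\ind\{a\text{ is alive}\}$ is the conditional probability that $E_a=1$. Hence
\[
\log(2^N/Z)\le2^{-k}\sum_a\bigl\{\theta+\beta\,\E2^{-\ell_a}+\beta\,\prob(a\text{ is not lonely}\mid E_a=1)\bigr\}.
\]
Here $\E2^{-\ell_a}\le e^{-\ell/2}=o(1)$. Since clauses share at most one variable, a union bound shows that the last probability is at most
\[
k\cdot\frac\ell k\cdot2D\cdot\Bigl(\frac{1+\ell/k}2\Bigr)^{k-1}=O(\ell k^{-1/4}).\qedhere
\]
\end{proof}

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:range}}

Suppose first that $\beta<\infty$, and take a locally random sequence. Keep a clause if it shares at most one variable with each other clause, and each of its literals occurs at most $D$ times. The number of kept clauses at a variable is a bounded function of a ball of bounded radius. So the number of kept clauses, divided by $N$, tends to
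\[
\alpha\,\prob\bigl(1+{\rm Poisson}(k\alpha/2)\le D\bigr)^k\ge\alpha-\alpha k\,e^{-\Omega(\alpha k^{-11})}.
\]
For large $k$ and then large $N$, at most $N/k^2$ clauses are discarded, and the kept clauses form a balanced formula. Discarding changes $\cL$ by at most $\beta k^{-1/2}$. Lemmas~\ref{lem:key} and~\ref{lem:upper} now give (a) and (b).

For (a) at $\beta=\infty$, use $\cL(\infty,F)\ge\cL(\beta',F)$. At a finite $\beta'$ the same density corresponds to the parameter $c(1-e^{-\beta'})$. Since $\psi$ is continuous, it suffices to take $\beta'$ large.

For (c), let $H$ have one vertex and one edge containing it. This hypergraph is exact. By Lemmas~\ref{lem:local} and~\ref{lem:yes} and a diagonal argument, some sequence of realizations of $F_H$ is locally random and has $\cL\le\psi(c)+\ve$. A uniformly random formula has $\E Z=2^N(1-\theta2^{-k})^{\alpha N}$, so Markov's inequality gives $\cL\ge c-\ve$ whp. \qed

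\subsection{Proof of Theorem \ref{thm:hard}}

A Label Cover instance is a bipartite multigraph whose right vertices have equal degree, with a map $\pi:[A]\to[A]$ on each edge. A labeling of the vertices by $[A]$ satisfies an edge if $\pi$ sends the left label to the right label. For every $\gamma>0$ there is an $A$ for which the following is NP-hard \cite{ALMSS,Raz,Feige}: distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma$ can.

Take $K=8c/\tau$ and $\gamma=1/(64K^2)$. We turn an instance into a hypergraph $H$ by the set cover reduction of Lund and Yannakakis \cite{LY}, and check the two properties we need. The vertices are the pairs $(u,\lambda)$, with $u$ a left vertex and $\lambda\in[A]$. There is one hyperedge for each choice of a right vertex $w$, an ordered pair of edges $(u_1w,\pi_1)$ and $(u_2w,\pi_2)$ at $w$, not necessarily distinct, and a function $f:[A]\to\{1,2\}$. It is the multiset union
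\[
\{(u_1,\lambda):f(\pi_1(\lambda))=1\}\ \uplus\ \{(u_2,\lambda):f(\pi_2(\lambda))=2\}.
\]
Thus $H$ has polynomial size, and we can take $q=2A$.

If a labeling satisfies all edges, the set of pairs $(u,\text{label of }u)$ meets each hyperedge exactly once. So $H$ is exact.

Suppose instead that no labeling satisfies more than a fraction $\gamma$. Let $\deg S\le K$ and $S_u=\{\lambda:(u,\lambda)\in S\}$. For a uniform hyperedge, $\E(|S_{u_1}|+|S_{u_2}|)=2\deg S$. So the event $|S_{u_1}|+|S_{u_2}|\le4K$ has probability at least $1/2$. Let $p$ be the probability that this event occurs and that $\pi_1(S_{u_1})$ meets $\pi_2(S_{u_2})$.

Label each $u$ by a random element of $S_u$. Label each $w$ by choosing a random edge $(u_2w,\pi_2)$ and projecting a fresh random element of $S_{u_2}$. Use arbitrary labels where a set is empty. The expected fraction of satisfied edges is at least $p/(4K)^2$, so $p\le1/4$. Hence with probability at least $1/4$ the two projections are disjoint and have total size at most $4K$. In that case, with probability at least $2^{-4K}$, the function $f$ equals $2$ on the first projection and $1$ on the second, and the hyperedge misses $S$. So $H$ is $(K,2^{-4K-2})$-uncoverable.

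The constants $q$ and $K$ depend only on $c$. Take $k$ large, and generate $F_H$ with $N=N_0^{10}$, which takes polynomial time. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, whp $\cL\le\psi(c)+\ve$ in the first case, and whp $\cL\ge c-\ve$ in the second.

By Lemma~\ref{lem:local} there is a sequence $r_N\to\infty$, independent of $H$, such that $F_H$ is whp \emph{typical} in the following sense. It has $\alpha N$ clauses, and its empirical law of $r_N$-balls is within total variation distance $1/r_N$ of $\T_*(r_N)$. Any infinite family of typical formulae is a locally random sequence. So an algorithm as in the theorem has error probability above $1/3$ on only finitely many typical formulae that satisfy the promise. Running it on $F_H$ decides the Label Cover instance with probability at least $2/3-o(1)$. Hence ${\rm NP}\subseteq{\rm BPP}$, which implies ${\rm NP}={\rm RP}$. \qed

\section{Discussion and Future Work}\label{sec:disc}

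For large $k$, Gibbs uniqueness is far from the point at which the tree stops determining the free energy. That point nevertheless comes well before reconstruction and condensation. At $\beta=\infty$ and density $c\,2^kk^{-3/2}$ with $c>\sqrt{8\log2}$, solutions of random formulae can be counted in polynomial time \cite{HLY}. By Theorem~\ref{thm:hard}, unless ${\rm NP}={\rm RP}$, no such result can follow from the local limit alone.

We have not closed the gap in \eqref{eq:bracket}. For $c\le c_*$ and finite $\beta$, Theorem~\ref{thm:range} determines $N^{-1}\log Z$ up to an error $o_k(1)k^{-3/2}$. It does not exclude a smaller dependence on the global structure of the formula. We conjecture that the upper bound in \eqref{eq:bracket} is the true asymptotic value of $\alpha_{\rm t}$. Our arguments also say nothing about small $k$.

\appendix
\section{Proof of Theorem \ref{thm:exact}}

We combine two known devices. One is the grouping of high-degree variables into small clusters, as in \cite{GGGY}. The other is a recursion on clause violation probabilities controlled by the local lemma, in the spirit of \cite{CLWYY,LWYZZ}.

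Put $d=2^k/(400k)\ge k\alpha$ and $p=2^{3-k}$. Call a variable \emph{large} if its degree in the original formula exceeds $2d$. Along a locally random sequence, the neighborhood of a uniform clause converges to a root clause carrying $k$ independent copies of the Poisson tree.

\medskip\noindent{\bf Connected sets.}
In this tree, almost surely, the following holds for all sufficiently large $n$:
\begin{quote}
$(*)$\quad At most $(3kd)^n$ connected sets of $n$ clauses contain the root, and each of them contains at most $n/k$ large variables.
\end{quote}
Indeed, the clauses form a branching process with Poisson offspring of mean at most $kd$. The expected number of such sets is therefore at most $(kd)^{n-1}n^{n-1}/n!\le(ekd)^n$. In any such set, at most $2kn/d\le n/(2k)$ variables lie in more than $d/2$ of its clauses. By the Poisson property, the variables of the set have independent Poisson$(k\alpha)$ numbers of further clauses. Each of these numbers exceeds $3d/2$ with probability at most $e^{-d/10}$. So $(*)$ fails with probability at most
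\[
(e/3)^n+(ekd)^n2^{kn}e^{-dn/(20k)},
\]
which is summable in $n$ when $k$ is large.

\medskip\noindent{\bf Clusters.}
Fix $n_0$. Delete every clause belonging to a connected set of $n\le kn_0$ clauses that either contains a cycle of the factor graph, or has $n\ge n_0$ and more than $n/k$ large variables. The deleted fraction vanishes as $N\to\infty$ and then $n_0\to\infty$. Each deletion changes $\log Z$ by at most $\beta$. So it suffices to show, for each $n_0$, that $N^{-1}\log Z$ of the pruned formula has a limit independent of the sequence.

Start with each large variable as a cluster. While some unmarked clause has two or more variables in clusters, mark it. Then merge it, its variables and the clusters it meets into one cluster. We claim that every cluster is a tree with fewer than $n_0$ clauses, and has more large variables than clauses. By induction, a new cluster has at most $kn_0$ clauses, so it has no cycle. The new clause therefore joins at least two distinct clusters, which preserves the excess of large variables. The pruning rule then forces the size to be below $n_0$.

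The final clusters do not depend on the order of marking. Each is generated by its own large variables, so it is determined by a ball of bounded radius. The \emph{blocks} are the variable sets of the clusters, together with the remaining single variables. Let $P_0$ be the Boltzmann distribution of the marked clauses. It is a product over blocks, and its log-partition function divided by $N$ is the average of a bounded local function.

\medskip\noindent{\bf Recursion.}
Fix $t\in[0,\theta]$. Let $P$ be a law that is a product over blocks, let $G$ be a set of unmarked clauses, and let $a\notin G$ be unmarked. Write $\nu(a\mid G,P)$ for the probability that $E_a=1$ under $P$ reweighted by $\prod_{b\in G}(1-tE_b)$. Let $\nu_a$ be this probability when $P=P_0$ and $G$ consists of all other unmarked clauses. Adding the unmarked clauses to the marked ones changes $\log Z$ by
\[
-\int_0^\theta\sum_a\frac{\nu_a}{1-t\nu_a}\,{\rm d}t .
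\]
It remains to approximate $\nu_a$ by a local function, for most $a$ and uniformly in $t$.

Fix an order on the clauses. Let $b_1<b_2<\cdots$ be the clauses of $G$ that meet a block met by $a$, and put $G_i=G\setminus\{b_1,\dots,b_i\}$. If $P(E_a=1)=0$, then $\nu(a\mid G,P)=0$. Otherwise $P^a=P(\,\cdot\mid E_a=1)$ is again a product over blocks. Removing the $b_i$ one at a time gives
\begin{equation}\label{eq:rec}
\nu(a\mid G,P)=P(E_a=1)\prod_i\frac{1-t\,\nu(b_i\mid G_i,P^a)}{1-t\,\nu(b_i\mid G_i,P)}.
\end{equation}

Suppose the ball of radius $(h+2)(n_0+1)$ around $a$ is a tree. Let $\nu'_a$ be defined like $\nu_a$, with $G$ restricted to this ball. Expand both quantities $h$ times by \eqref{eq:rec}. The two expansions have the same shape, and each term is reached along a walk $a=a_0,a_1,\dots$ of distinct unmarked clauses.

Every term $\nu(a_i\mid G,P)$ that occurs is at most $p$. Indeed, $P$ is $P_0$ conditioned on the violation of some of $a_0,\dots,a_{i-1}$. Each clause of $G\cup\{a_i\}$ has at most one variable in these clauses, because the ball is a tree. It also has at most one variable in a cluster. So it has at least $k-2$ variables that are unconditioned single blocks, and these have degree at most $2d$. Condition on all variables not of this kind, and represent the weights $1-tE_b$ by independent coins. The local lemma applies with $\Gamma=2kd$, since $(1-p)^\Gamma\ge1/2$. It gives the bound $2\cdot2^{2-k}=p$.

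For $x,x'\in(0,p]$ we have $|x-x'|\le p|\log x-\log x'|$, and $\log(1-tx)$ is $2$-Lipschitz on $[0,p]$. So \eqref{eq:rec} implies
\[
|\nu_a-\nu'_a|\le p\,(4p)^h\cdot\#\{\text{walks }a_0,\dots,a_h\}.
\]
A walk is determined by its set of clauses. This is because each step discards the smaller neighbors, and so moves to the least available neighbor in the set. Add to this set the clusters it meets. The result is a connected set of $n\le(h+1)n_0$ clauses with at least $n-h-1$ large variables, and its unmarked clauses recover the walk.

If $(*)$ holds at $a$ for $h+1\le n\le(h+1)n_0$, this forces $n\le(h+1)k/(k-1)$. Since $3kd\le2^{k-1}$, there are then at most $2(6kd)^{h+1}$ walks. Hence
\[
|\nu_a-\nu_a'|\le(24pkd)^{h+1}\le2^{-h}.
\]
The fraction of clauses at which one of our assumptions fails vanishes as $N\to\infty$ and then $h\to\infty$. Thus $N^{-1}\log Z$ of the pruned formula is approximated arbitrarily well by averages of bounded local functions. Their limits depend only on the law of the tree. \qed

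\end{document}
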